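# Differential TD-Learning Converges to the Wrong Reward Rate on a Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Differential TD-learning and Differential Q-learning on a single-server queue, using the per-state step sizes on which their convergence theory is based. We show that 1) the reward-rate estimate of Differential TD-learning can converge almost surely to a wrong value, which we compute exactly, and that with a holding cost it diverges, 2) on a finite queue, where the existing convergence theorem applies, the estimate stays near the wrong value for a time exponential in the queue's capacity, and 3) changing one step size gives off-policy prediction and control algorithms that converge to the actual reward rate, even with unbounded rewards. With the same per-state step sizes, every choice of a single reference state also gives the right answer. The error comes from the way these algorithms dispense with a reference state.

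## 1. Average-Reward Learning without Reference States

An average-reward learning algorithm estimates two things: a differential value function and the average reward per step, or *reward rate*. In *on-policy* prediction the reward rate can be estimated by averaging the observed rewards. In *off-policy* prediction and control it has to be obtained in some other way. RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) reads it from the value table, in the simplest case from the entry of one *reference* state–action pair.

Wan, Naik, and Sutton (2021) observed that RVI Q-learning can be slow when the reference pair is rarely visited. Their Differential TD-learning and Differential Q-learning keep a separate estimate of the reward rate and update it with the TD error. They proved convergence in finite MDPs when each entry's step size is set by that entry's own visit count, called a *local clock*.

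Later work has treated weakly communicating MDPs (Wan, Yu, & Sutton 2024) and convergence rates of related algorithms (Chen 2025, Kar et al. 2026). Blaser, Wang, and Zhang (2026) gave conditions under which Differential TD-learning converges with a single *global clock*, and Antrobius and Zhang (2026) showed that with a global clock it can diverge. All of these results concern finite MDPs, and they suggest that local clocks are the safe choice.

Wan et al.'s proof begins by showing that the reward-rate estimate is an affine function of the sum of the value table. Their algorithms therefore refer to every state, including the rarest. Do they behave as if the reference state had been chosen well, or badly? In a finite MDP the limit does not tell the two apart. We ask the question on an infinite queue, where the algorithms run with the same updates and the set of visited states never stops growing.

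Our first contribution is an exact answer for Differential TD-learning: it does worse than every fixed reference state. Its estimate settles on a mixture of the actual reward rate and the reward of very long queues, which are almost never seen. The mixing weight does not depend on the initial reward-rate estimate or on the parameter $\eta$.

Our second contribution is to show that the effect is present in finite MDPs. With step sizes allowed by Wan et al.'s theorem, the estimate reaches the wrong value in polynomial time and stays there for exponential time.

Related difficulties are known in planning. Finite truncations of a countable MDP need not recover its reward rate (Sennott 1999), and value iteration on queueing networks is sensitive to its initial values (Chen & Meyn 1999). Our use of fluid limits follows the latter work. The effect studied here is different: truncating our queue is harmless, and the differences between values are learned correctly.

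Our final contribution is a repair that needs no reference state. The table keeps its local clocks and the reward rate is put on the global clock. A separate step size for the reward rate is an old idea (Schwartz 1993, Sutton & Barto 2018). What we add is almost-sure convergence for off-policy prediction and control on an infinite state space with unbounded rewards.

## 2. Learning for Prediction on a Queue

The states are the queue lengths $0,1,2,\dots$, the action set is finite, and $S_0=0$. Under action $a$ the state moves from $s$ to $s+1$ with probability $p_a\in(0,\tfrac12)$, and to $(s-1)^+$ otherwise. The reward is $r(s,a)$, where $|r(s,a)|\le C(1+s)^\gamma$ for some $\gamma\ge0$.

The target policy $\pi$ and the behavior policy $b$ do not depend on the state, and $b(a)>0$ for all $a$. Define
$$p\doteq\sum_a\pi(a)p_a,\qquad p_b\doteq\sum_ab(a)p_a,\qquad m\doteq1-2p,\qquad \theta\doteq\log\frac{1-p_b}{p_b}.$$
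Thus $m$ is the speed at which the target policy drains the queue. The behavior policy has stationary distribution $\mu(s)=(1-e^{-\theta})e^{-\theta s}$. We write $r_\pi(s)\doteq\sum_a\pi(a)r(s,a)$, and denote the target policy's reward rate and differential value function by $r(\pi)$ and $v_\pi$.

Differential TD-learning starts from $V_0=0$ and any $\bar R_0$. With $\rho_t\doteq\pi(A_t)/b(A_t)$ and a constant $\eta>0$, its updates are
$$\delta_t\doteq R_{t+1}-\bar R_t+V_t(S_{t+1})-V_t(S_t),\tag{1}$$
$$V_{t+1}(S_t)\doteq V_t(S_t)+\alpha_t\rho_t\delta_t,\tag{2}$$
$$\bar R_{t+1}\doteq\bar R_t+\eta\alpha_t\rho_t\delta_t.\tag{3}$$
The other entries of $V$ are unchanged. It follows that
$$\bar R_t=\bar R_0+\eta\sum_sV_t(s).\tag{4}$$

Let $\nu_t(s)$ be the number of visits to $s$ up to and including time $t$. The usual local-clock step size is $c/\nu_t(S_t)$. On an infinite state space it does not tend to zero, because each new state is updated with step size $c$. We remove this source of noise by giving the counters a polynomial head start.

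**Step-Size Assumption:** For some $c>0$ and $k>4+3\gamma$,
$$\alpha_t\doteq\frac{c}{\nu_t(S_t)+h(S_t)},\qquad h(s)\doteq(s+1)^k.$$

Then $\sum_t\alpha_t^2<\infty$, and the step sizes of each state sum to infinity. The limits below do not depend on $k$. They depend on the step sizes only through
$$\kappa\doteq c\,m\,\theta .$$
Let $\tilde R_t\doteq\frac1{\log t}\sum_{u=1}^t\bar R_u/u$ denote the logarithmic average of the estimates.

**Theorem 1.** *Suppose that $r_\pi(s)/s^\gamma\to r_\infty$ as $s\to\infty$. For every $\eta>0$, the following hold almost surely.*

*1) If $\gamma=0$, then $\bar R_t$ is bounded and $\tilde R_t$ converges to*
$$R_\infty\doteq\Lambda\,r(\pi)+(1-\Lambda)\,r_\infty,\qquad
\Lambda\doteq\begin{cases}\dfrac{\kappa}{1+\kappa},&\kappa<1,\\[2mm]1-\dfrac1{2\kappa},&\kappa\ge1.\end{cases}$$
*If $\kappa<1$, then $\bar R_t$ itself converges to $R_\infty$. For every $\kappa$ and $s$, $V_t(s)/\log t\to c\,(r(\pi)-R_\infty)$.*

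*2) If $\gamma>0$, then*
$$\Big(\frac\theta{\log t}\Big)^{\gamma}\bar R_t\to\frac{r_\infty}{1+\gamma+\kappa}\quad\text{for }\kappa<1,$$
$$\Big(\frac\theta{\log t}\Big)^{\gamma}\tilde R_t\to\frac{r_\infty}{\kappa(1+\gamma)(2+\gamma)}\quad\text{for }\kappa\ge1.$$

*3) In all cases, $V_t(s)-V_t(s')\to v_\pi(s)-v_\pi(s')$ for all $s,s'$.*

*Proof.* (Sketch for $\gamma=0$ and $\kappa<1$; complete proof in Appendix A.) Measure time by $\tau=\log t$. The local clocks make all states below a *frontier* at about $\tau/\theta$ learn at the same rate $c$. States above the frontier hardly learn at all.

Suppose that $\bar R_t$ is near a constant $R$. The values near the origin then drift, so that $V(0)\approx c\,(r(\pi)-R)\tau$. This drift spreads up the queue at speed $cm$, while the frontier advances at speed $1/\theta$. If $\kappa<1$, the frontier is faster, and the values there are $o(\tau)$.

By (4), the sum of the values stays bounded, so the expected TD errors below the frontier must cancel. Their reward terms sum to about $(r_\infty-R)\tau/\theta$. Their value terms telescope to about $mV(0)$. Hence
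$$r_\infty-R+\kappa\,(r(\pi)-R)=0,$$
which gives $R=R_\infty$. $\square$

**Remark:** Because $\Lambda<1$, no choice of $c$ and $\eta$ removes the error unless $r_\infty=r(\pi)$. The error can be large, even on-policy. With $c=1$ and $b=\pi$, we have $\kappa<1$ whenever the load $p/(1-p)$ is at least $0.22$. At load $0.8$ the queue is empty $20\%$ of the time. If the reward is the indicator of an empty queue, the estimate of this fraction converges to about $0.48\%$. If the reward is the holding cost $-s$, the actual reward rate is $-4$ and the estimate tends to $-\infty$.

The error can also reverse the ranking of two policies. Let $p_{\text{slow}}=0.45$ and $p_{\text{fast}}=0.3$. Let the reward be $1$ when the queue is empty, less a cost of $0.2$ for each use of fast service. With $c=1$ and a uniformly random behavior policy, Theorem 1 gives:

| Target policy | Actual reward rate | Limit of $\bar R_t$ |
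|---|---|---|
| Always slow | $0.182$ | $0.009$ |
| Always fast | $0.371$ | $-0.103$ |

## 3. Results for Finite Queues

Now give the queue a capacity $K$, so that arrivals in state $K$ are lost. Use the same step-size sequence in every state:
$$\alpha_t\doteq\frac{c}{\nu_t(S_t)+K^5}.\tag{5}$$
Wan et al.'s convergence theorem applies here, so for each $K$ the estimate eventually converges to the reward rate of the finite queue. That reward rate tends to $r(\pi)$ as $K\to\infty$. The next theorem describes what happens first.

**Theorem 2.** *Suppose that $\gamma=0$, $r_\pi(s)\to r_\infty$, and $\kappa<1$. For every $\eta>0$ and $\epsilon>0$ there is a constant $B$, independent of $K$, such that with step sizes (5),*
$$\Pr\Big(|\bar R_t-R_\infty|\le\epsilon\ \text{ for all }\ BK^5\le t\le e^{\theta K}/K\Big)\to1\qquad\text{as }K\to\infty.$$

The proof is in Appendix A.3. Learning the value of state $K$ must take exponential time, because that state is rarely visited. The reward rate has no such obstacle, since it depends almost entirely on frequently visited states.

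## 4. Estimating the Actual Reward Rate

The error in Theorem 1 arises because (4) weights all states equally. We keep the table update (2) and replace (3) by
$$\bar R_{t+1}\doteq\bar R_t+\frac{\eta}{t+1}\,\rho_t\delta_t.\tag{6}$$
In a state $s$ that has been visited often, the ratio of the step size in (6) to that in (2) is about $\eta\mu(s)/c$. Informally, the estimate now refers to each state in proportion to how often it is visited, without knowing these frequencies in advance. A baseline weighted by the empirical distribution also appears in relative TD-learning (Sakha, Kamalapurkar, & Meyn 2026).

For comparison, we also consider a single reference state $s_0$, as in RVI Q-learning:
$$\bar R_t\doteq\bar R_0+\eta V_t(s_0).\tag{7}$$

Both rules have control versions. These use a table $Q_t$ with $Q_0=0$, no importance-sampling ratio, and the TD error
$$\delta_t\doteq R_{t+1}-\bar R_t+\max_aQ_t(S_{t+1},a)-Q_t(S_t,A_t).$$
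Visits are counted per state–action pair, and (7) uses a reference pair. Let $r_*$ be the optimal reward rate and $q_*$ the solution of the optimality equation constructed in Appendix A.4.

**Theorem 3.** *Under the Step-Size Assumption, let $\bar R_t$ follow (6), or follow (7) with any reference. For every $\eta>0$, almost surely:*

*1) in prediction, $\bar R_t\to r(\pi)$ and all differences between entries of $V_t$ converge to those of $v_\pi$;*

*2) in control, $\bar R_t\to r_*$ and all differences between entries of $Q_t$ converge to those of $q_*$. In each state, the greedy actions are eventually optimal.*

The proof is in Appendix A.4.

## 5. Discussion and Future Work

With local clocks, Differential TD-learning ties its reward-rate estimate to an unweighted sum of values. On a queue that sum is dominated by rarely visited states, and the estimate is wrong by an amount that we have computed. Putting the reward rate on the global clock removes the error and still requires no reference state.

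Our results concern the local-clock algorithms covered by Wan et al.'s proofs. They make no claim about the shared step sizes used in those authors' experiments. Our proofs also need a head start for the counters, so the plain step size $c/\nu_t(S_t)$ remains open.

There are three further limitations. For $\kappa\ge1$ we identify only the logarithmic average of the estimate. Theorem 1 applies to Differential Q-learning when there is one action, but we have not found its limit with several actions. Finally, we treat a single queue under a fixed behavior policy. In a network of queues the frontier would be a surface, and it would be interesting to know how its shape determines the error.

## A. Convergence Proofs

Throughout, $\|\cdot\|$ is the supremum norm. Constants $C$ may change from line to line and may depend on the sample path, but not on the time or the state.

### A.1 A General Algorithm and Its Differential Equation

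We first treat all the algorithms together. Let $X_t$ be the table. Its entries $i$ are states or state–action pairs, and $s$ denotes the state of $i$. Let $\xi_t\doteq(S_t,A_t,S_{t+1})$, and let $i_t$ be the entry updated at time $t$. Each algorithm has the form
$$X_{t+1}(i_t)=X_t(i_t)+\alpha_tD_t,\qquad \bar R_{t+1}=\bar R_t+\beta_tD_t,\qquad D_t=D(\xi_t;X_t,\bar R_t).$$
Here $\beta_t$ is $\eta\alpha_t$ for (3), $\eta/(t+1)$ for (6), and $\eta\alpha_t\mathbf 1\{i_t=i_0\}$ for (7) with reference $i_0$. The function $D$ is Lipschitz in $(X,R)$, uniformly in $\xi$, and
$$|D|\le C\big((1+s)^\gamma+|R|+\|X\|\big).$$

Let $\mu(i)$ and $\mu(\xi)$ denote stationary frequencies under $b$. Each entry is updated by a bounded number of transitions $\xi$. Define the expected TD error and the learning rate of entry $i$ by
$$d_i(X,R)\doteq\sum_{\xi\text{ updating }i}\frac{\mu(\xi)}{\mu(i)}D(\xi;X,R),\qquad g_i(\tau)\doteq\frac{c\,\mu(i)e^\tau}{\mu(i)e^\tau+h(s)}.$$
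Note that $g_i(\tau)\le c\min(1,e^{\tau-\theta s})$.

Fix $\omega$ with $\gamma<\omega<(k-4)/3$. Set
$$\tau_1\doteq1,\qquad\Delta_n\doteq\tau_n^{-2-\omega},\qquad\tau_{n+1}\doteq\tau_n+\Delta_n,\qquad t_n\doteq\lceil e^{\tau_n}\rceil.$$
*Block $n$* consists of the steps $t_n\le t<t_{n+1}$. When discussing one block we drop the subscript $n$ from $\tau$ and $\Delta$.

**Lemma A.1.** *Almost surely, for all large $n$, no state above $3\tau/\theta$ has been visited by time $t_{n+1}$. For every transition $\xi$ from a state at most $3\tau/\theta$, with $i$ the entry it updates,*
$$\frac1\Delta\sum_{t\in\text{block}}\alpha_t\mathbf 1\{\xi_t=\xi\}=g_i(\tau)\frac{\mu(\xi)}{\mu(i)}+O(\tau^{-1-\omega}).\tag{A.1}$$
*In addition,*
$$\sum_\xi\Big|\frac1\Delta\sum_{t\in\text{block}}\frac{\mathbf 1\{\xi_t=\xi\}}{t+1}-\mu(\xi)\Big|=O(\Delta).\tag{A.2}$$

*Proof.* We may bound probabilities for the stationary chain, at the cost of a factor $1/\mu(0)$. The probability of exceeding $3\tau/\theta$ by time $t_{n+1}$ is $O(e^{-2\tau})$.

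The behavior chain is reversible and has spectral gap $\lambda=1-2\sqrt{p_b(1-p_b)}>0$. By Bernstein's inequality for stationary reversible chains (Paulin 2015), the number $N$ of visits to $s$ in $T$ consecutive steps satisfies
$$\Pr\big(|N-T\mu(s)|\ge x\big)\le2\exp\Big(-\frac{\lambda x^2}{4T\mu(s)+10x}\Big).$$
The count of a transition $\xi$ from $s$, minus $N\mu(\xi)/\mu(s)$, is a martingale with increments bounded by $1$ and predictable variance at most $N$. By Freedman's (1975) inequality, the probability that its absolute value exceeds $x$ while $N\le y$ is at most $2\exp(-x^2/(2x+2y))$.

Take $x=(\log\tau)^2(\sqrt{T\mu(s)}+1)$ and $y=T\mu(s)+x$. The count of $\xi$ is then $T\mu(\xi)+O(x)$, except with probability $C\exp(-(\log\tau)^2/C)$. Apply this to the block and to the interval $[0,t_n)$. The number of blocks and transitions considered up to time $\tau$ is polynomial in $\tau$. By the Borel–Cantelli lemma, all these bounds eventually hold.

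Let $H\doteq\mu(i)e^\tau+h(s)$. Considering $s\le\tau/(2\theta)$ and $s>\tau/(2\theta)$ separately shows that $H\ge\tau^k/C$. Throughout the block, the step size of entry $i$ is
$$\frac cH\Big(1+O\big(\Delta+(\log\tau)^2H^{-1/2}\big)\Big).$$
The count of $\xi$ in the block is
$$e^\tau\Delta\,\mu(\xi)(1+O(\Delta))+O\big((\log\tau)^2\sqrt{\Delta H}\big).$$
The error in (A.1) is therefore $O(\Delta+(\log\tau)^2(\Delta H)^{-1/2})$. This is $O(\tau^{-1-\omega})$ because $k>4+3\omega$.

For (A.2), use $1/(t+1)=e^{-\tau}(1+O(\Delta))$. The fluctuations of the counts and the states above $3\tau/\theta$ contribute exponentially small amounts. $\square$

Let $X(\tau)$ and $R(\tau)$ be the piecewise-linear functions that equal $X_{t_n}$ and $\bar R_{t_n}$ at $\tau_n$. We do not yet know that $R$ is bounded, so we measure errors against
$$M(\tau)\doteq\tau^\gamma+\sup_{1\le u\le\tau}|R(u)|.$$

**Lemma A.2.** *Almost surely, for all large $\tau$ other than the points $\tau_n$,*
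$$\dot X_i=g_i\,d_i(X,R)+\varepsilon_i,\tag{A.3}$$
*where*
$$\sup_i|\varepsilon_i|\le C\tau^{-\omega}M,\qquad\sum_i|\varepsilon_i|\le C\tau^{1-\omega}M,\qquad\|X\|\le C\tau M.$$
*The iterates at time $t$ are within $C\tau^{-\omega}M$ of $(X(\tau),R(\tau))$ at $\tau=\log t$. Under rule (6),*
$$\dot R=\eta\sum_i\mu(i)\,d_i(X,R)+O(\tau^{-\omega}M).\tag{A.4}$$

*Proof.* We first prove the claims with $M^+\doteq M+\sup_{1\le u\le\tau}\|X(u)\|/u$ in place of $M$.

By Lemma A.1, the step sizes of any one entry sum to $O(\Delta)$ over a block. All the $\alpha_t$ and $\beta_t$ together sum to $O(\tau\Delta)=o(1)$. The growth bound on $D$ and the discrete Gronwall inequality then give $|D_t|\le C\tau M^+$ throughout the block. So $X_t$ and $\bar R_t$ move by at most $C\tau^2\Delta M^+=C\tau^{-\omega}M^+$.

Replace the arguments of $D_t$ by $(X(u),R(u))$, for any $u\in[\tau_n,\tau_{n+1}]$. This changes $D_t$ by $O(\tau^{-\omega}M^+)$. Also $g_i(u)=g_i(\tau_n)(1+O(\Delta))$. Summing the updates and using (A.1) gives (A.3), with $|\varepsilon_i|\le C\tau^{-\omega}M^+$, for the $O(\tau)$ entries with $s\le3\tau_n/\theta$.

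The remaining entries do not move. For them $\varepsilon_i=-g_id_i$, and the absolute values of these terms sum to $O(e^{-\tau}M^+)$. Equation (A.4) follows from (A.2) in the same way.

Finally, write $d_i=r_i-R+(P_\tau X)_i-X_i$. Here $r_i$ is the expected reward and $P_\tau$ is a stochastic matrix, that of $\pi$ in prediction and that of a greedy policy in control. The equation $\dot X_i=g_i((P_\tau X)_i-X_i)$ does not increase $\|X\|$, and $\sup_ig_i|r_i|\le C\tau^\gamma$. Variation of constants gives
$$\|X(\tau)\|\le C+C\tau M+o(\tau)M^+.$$
Hence $M^+\le CM$. $\square$

### A.2 Proof of Theorem 1

We prove parts 1 and 2 here, and part 3 in Section A.4. Write $V$ for $X$, $r$ for $r_\pi$, $\bar r$ for $r(\pi)$, and $v$ for $v_\pi$. Let $P$ be the transition matrix of $\pi$. Set $R(u)=0$ for $u<1$, and define
$$J(\tau)\doteq\int_{-\infty}^\tau R(u)\,du.$$

With $\ell\doteq p/(1-p)$, substitution in the Bellman equation shows that
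$$v(s+1)-v(s)=\frac1p\sum_{j\ge1}\ell^{\,j}\big(r(s+j)-\bar r\big).$$
Because $\ell/(p(1-\ell))=1/m$, it follows that
$$v(s)=\frac{r'\,s^{1+\gamma}}{m(1+\gamma)}+o(s^{1+\gamma}),\qquad r'\doteq r_\infty-\bar r\,\mathbf 1\{\gamma=0\}.\tag{A.5}$$

Let $\psi(s)\doteq\log(h(s)/\mu(s))$ and
$$\sigma_s(u)\doteq\frac{g_s(u)}c=\frac1{1+e^{\psi(s)-u}}.$$
The function $\psi$ is increasing with bounded increments, and $0\le\psi(s)-\theta s\le C\log(s+2)$. In particular, $\sigma$ changes by at most a constant factor between neighboring states, and so does $1-\sigma$.

We represent $V(\tau)$ by a particle $Y$ that starts in state $s$ at time $\tau$ and runs backward in time. At time $u$ it jumps at rate $g_{Y_u}(u)$, according to $P$. In the rest of this section, expectations are over the particle only, with the algorithm's sample path held fixed. Variation of constants in (A.3) gives, uniformly in $s$,
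$$V_s(\tau)=\mathbb E\int_{-\infty}^\tau g_{Y_u}(u)\big(r(Y_u)-R(u)\big)\,du+o(\tau M).\tag{A.6}$$
The error comprises the integral of $\varepsilon$ and a bounded contribution from the times before (A.3) holds.

Let $N$ be the total number of jumps and $Y_*$ the final state. Let $\zeta$ be the time of the last jump that the particle makes, which is the smallest jump time, with $\zeta\doteq\tau$ if $N=0$. The jump rate is at most $g_0$, so $N$ is dominated by a Poisson variable with mean $c(\tau+\log2)$. Thus all moments of $N/\tau$ are bounded. We use this below to pass from estimates in probability to estimates in expectation.

**Lemma A.3.** *Uniformly in $s$,*
$$\mathbb E\int_{-\infty}^\tau\big|\sigma_{Y_u}(u)-\mathbf 1\{u>\zeta\}\big|\,du=o(\tau).\tag{A.7}$$
*Uniformly in $s\le3\tau/\theta$, with probability $1-o(1)$, we have $N=c(\tau-\zeta)+o(\tau)$, and either $N=0$ or*
$$\zeta=\theta Y_*+o(\tau)=\big(\theta s-\kappa(\tau-\zeta)\big)^++o(\tau).\tag{A.8}$$

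*Proof.* A particle in state $y$ at time $u$ never jumps again with probability
$$\exp\Big(-\int_{-\infty}^ug_y\Big)=(1-\sigma_y(u))^c.$$
Given $Y_u$, the last jump therefore occurs in $du$ and lands in $y$ with probability
$$g_{Y_u}(u)\,P(Y_u,y)\,(1-\sigma_y(u))^c\,du.\tag{A.9}$$
The total probability of a last jump is at most $1$. Writing $\sigma$ for $\sigma_{Y_u}(u)$ and comparing neighboring states, we obtain
$$\mathbb E\int_{-\infty}^\tau\sigma(1-\sigma)^c\,du\le C.$$

Given $Y_u$, the integrand in (A.7) has expectation
$$\sigma(1-\sigma)^c+(1-\sigma)\big(1-(1-\sigma)^c\big)\le\sigma(1-\sigma)^c+\max(c,1)\,\sigma(1-\sigma).$$
For any $\epsilon\in(0,1)$ we have $\sigma(1-\sigma)\le\epsilon\sigma+\epsilon^{-c}\sigma(1-\sigma)^c$. Also $\int\sigma\,du\le\tau+\log2$. So the left side of (A.7) is at most $C\epsilon\tau+C\epsilon^{-c}$, which proves (A.7).

The compensated count $N-c\int\sigma\,du$ has mean zero and variance $O(\tau)$. With (A.7), this proves the claim about $N$.

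The density (A.9) is at most $C\,P(Y_u,y)\exp(-\min(c,1)|u-\psi(y)|)$. The probability of any jump at a time below $-\sqrt\tau$ is at most $ce^{-\sqrt\tau}$. Hence, with probability $1-o(1)$, either $N=0$ or $|\zeta-\psi(Y_*)|\le\sqrt\tau$. This gives the first equality in (A.8).

The particle's successive states form a reflected random walk. Its state after $n$ jumps is
$$\max\Big(s+W_n,\ \max_{j\le n}(W_n-W_j)\Big),$$
where $W$ has independent $\pm1$ increments with mean $-m$. By the law of large numbers, this is $(s-mn)^++o(\tau)$ with probability $1-o(1)$, uniformly in $s$ and $n\le2c\tau$. Substituting $n=N$ and $\kappa=cm\theta$ gives the second equality. $\square$

**Lemma A.4.** *Fix $\epsilon\in(0,1)$. The following hold uniformly over the stated ranges of $s$.*

*a) For all $s$, $|V_s|\le C\tau^{1+\gamma}+2c\sup_{u\le\tau}|J(u)|+o(\tau M)$.*

*b) For $s=0$, and when $\kappa\ge1$ for all $\theta s\le(1-\epsilon)\tau$,*
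$$V_s=v(s)+c\,(\bar r\tau-J(\tau))+o(\tau M).$$

*c) For $(1+\epsilon)\tau\le\theta s\le3\tau$, and when $\kappa<1$ also for $|\psi(s)-\tau|\le\sqrt\tau$, we have $V_s=o(\tau M)$.*

*Proof.* By (A.6) and (A.7),
$$V_s=\mathbb E\int_{-\infty}^\tau g_{Y_u}(u)\,r(Y_u)\,du-c\,\mathbb E\big[J(\tau)-J(\zeta)\big]+o(\tau M).$$
The first term is $O(\tau^{1+\gamma})$, which proves (a).

By Dynkin's formula and the Bellman equation, that first term equals $\bar r\,\mathbb EN+v(s)-\mathbb Ev(Y_*)$. For the states in (b), $\Pr(N=0)=(1-\sigma_s(\tau))^c\to0$. If $s=0$, then (A.8) gives $\zeta=o(\tau)$ directly. If $\kappa\ge1$ and $\theta s\le(1-\epsilon)\tau$, it gives
$$-o(\tau)\le\zeta\le(\zeta-\epsilon\tau)^++o(\tau),$$
so again $\zeta=o(\tau)$.

In both cases $N=c\tau+o(\tau)$ and $Y_*=o(\tau)$ in probability. Therefore $\mathbb EN=c\tau+o(\tau)$, $\mathbb Ev(Y_*)=o(\tau^{1+\gamma})$, and $\mathbb EJ(\zeta)=o(\tau M)$. This proves (b).

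For (c), equation (A.6) gives
$$|V_s|\le C\,\mathbb E\big[N\big((1+s+N)^\gamma+M\big)\big]+o(\tau M),$$
so it suffices to show that $N=o(\tau)$ in probability. In the first range, $\Pr(N\ge1)\le ce^{\tau-\psi(s)}\to0$. In the second range, $\theta s=\tau+o(\tau)$, and (A.8) gives $(1-\kappa)(\tau-\zeta)\le o(\tau)$. $\square$

We now close the feedback loop. Define
$$G\doteq\sum_sg_s,\qquad\phi_y\doteq\sum_sg_sP(s,y)-g_y.$$
Then
$$G=\frac{c\tau}\theta(1+o(1)),\qquad\frac1G\sum_sg_sr(s)=\frac{r_\infty}{1+\gamma}\Big(\frac\tau\theta\Big)^\gamma+o(\tau^\gamma).$$
Identity (4) also holds for the interpolation. Summing (A.3) over the states gives
$$\dot R=\eta G\,(F-R),\qquad F=\frac{r_\infty}{1+\gamma}\Big(\frac\tau\theta\Big)^\gamma+\frac1G\sum_s\phi_sV_s+o(M).\tag{A.10}$$

The coefficients are $\phi_0=(1-p)g_1-pg_0$, which tends to $cm$, and
$$\phi_s=p\,(g_{s-1}-g_s)-(1-p)(g_s-g_{s+1}),\qquad s\ge1.$$
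Because $g_s$ decreases in $s$, telescoping gives $\sum_{s\ge1}|\phi_s|\le c$. For the same reason, the terms with $s\ge1$ and $|\psi(s)-\tau|>\sqrt\tau$ contribute only $o(1)$ to this sum.

In particular, $F=O(M)$. Since $\eta G\to\infty$, solving (A.10) over $[\tau-1,\tau]$ shows that
$$R(\tau)=\big(\text{a weighted average of }F\text{ over }[\tau-1,\tau]\big)+o(M).\tag{A.11}$$

**The case $\kappa<1$.** By Lemma A.4(b,c) and $\|V\|\le C\tau M$,
$$\sum_s\phi_sV_s=c^2m\,(\bar r\tau-J)+o(\tau M).$$
Both $\tau^\gamma$ and $J/\tau$ vary by $o(M)$ over a unit interval. So (A.10) and (A.11) give
$$R(\tau)=\frac{r_\infty}{1+\gamma}\Big(\frac\tau\theta\Big)^\gamma+\kappa\Big(\bar r-\frac{J(\tau)}\tau\Big)+o(M).\tag{A.12}$$
Hence $|R(\tau)|\le C\tau^\gamma+(\kappa+o(1))\sup_{u\le\tau}|R(u)|$. Because $\kappa<1$, this implies $M=O(\tau^\gamma)$.

The function $L\tau^\gamma$ satisfies (A.12) up to $o(\tau^\gamma)$ when
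$$L\doteq\frac{r_\infty\theta^{-\gamma}+\kappa\bar r\,\mathbf 1\{\gamma=0\}}{1+\gamma+\kappa}.$$
Let $E\doteq\limsup|R(\tau)\tau^{-\gamma}-L|$, which is finite. Subtracting the two equations gives $E\le\kappa E/(1+\gamma)$, so $E=0$.

**The case $\kappa\ge1$.** By (4), $\sum_sV_s=O(M)$. We evaluate this sum using Lemma A.4(b,c). The entries with $\theta s>3\tau$ are zero, and those with $|\theta s-\tau|\le\epsilon\tau$ contribute $O(\epsilon\tau^2M)$. Since $\epsilon$ is arbitrary,
$$\frac{c\tau}\theta\,(\bar r\tau-J)+\sum_{s\le\tau/\theta}v(s)=o(\tau^2M).$$
With (A.5), this becomes
$$\frac{J(\tau)}\tau=\bar r+\frac{r'}{\kappa(1+\gamma)(2+\gamma)}\Big(\frac\tau\theta\Big)^\gamma+o(M).\tag{A.13}$$
Lemma A.4(a) now gives $\|V\|\le C\tau^{1+\gamma}+o(\tau M)$. By (A.10) and (A.11), $|R|\le C\tau^\gamma+o(M)$. Hence $M=O(\tau^\gamma)$, and the error in (A.13) is $o(\tau^\gamma)$.

In both cases $\tau^{-\omega}M\to0$. By Lemma A.2, with $\tau=\log t$,
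$$\bar R_t=R(\tau)+o(1),\qquad\tilde R_t=J(\tau)/\tau+o(\tau^\gamma).$$
This gives the stated limits of $\bar R_t$ and $\tilde R_t$. Lemma A.4(b) gives the limit of $V_t(0)/\log t$, and part 3 extends it to every state. $\square$

### A.3 Proof of Theorem 2

Couple the finite and infinite queues until they reach $K$. This happens before time $2e^{\theta K}/K$ with probability $O(1/K)$, so we may work with the infinite queue on the complementary event.

Take $h\equiv K^5$ and measure time by $\tau=\log(t/K^5)$. The rates become $g_s=c/(1+e^{\psi(s)-\tau})$ with $\psi(s)=-\log\mu(s)$. This $\psi$ does not depend on $K$ and has all the properties used in Section A.2. The times of interest satisfy $\tau\le\theta K-6\log K$.

Repeat the proof of Lemma A.1 with blocks of length $\Delta=K^{-9/4}$, with $(\log K)^2$ in place of $(\log\tau)^2$, and with the states $s<K$. Now $H=t_n\mu(s)+K^5\ge K^5$. With probability tending to one, (A.1) holds in every block with error
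$$O\big(\Delta+(\log K)^2(\Delta H)^{-1/2}\big)=O(K^{-5/4}).$$

In the proof of Lemma A.2, the step sizes in a block now sum to $O(K\Delta)=O(K^{-5/4})$, and still $|D_t|\le C\tau M^+$. The states $s\ge K$ contribute $O(\tau K^{-6}M^+)$. Therefore
$$\sup_s|\varepsilon_s|\le C\tau K^{-5/4}M^+,\qquad\sum_s|\varepsilon_s|\le C\tau K^{-1/4}M^+.$$
Since $\tau\le\theta K$, these imply the bounds of Lemma A.2 with $\omega=1/4$.

Up to any fixed $\tau$, the step sizes sum to $O(e^\tau)$, so the iterates are bounded by a deterministic constant independent of $K$. The constants in Lemma A.2 can therefore be taken to be deterministic and independent of $K$.

The argument for $\kappa<1$ in Section A.2 uses only these bounds, the fixed function $\psi$, and the path up to the current time. Its error terms are thus uniform in $K$. So there is a $\tau_\epsilon$, independent of $K$, beyond which $|\bar R_t-R_\infty|\le\epsilon$ throughout the stated range. Take $B=e^{\tau_\epsilon}$. $\square$

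### A.4 Proof of Theorem 3 and of Theorem 1, Part 3

Let $\hat p\doteq\max_ap_a$, and define
$$\chi\doteq\sqrt{(1-\hat p)/\hat p}>1,\qquad\varrho\doteq\hat p\chi+(1-\hat p)/\chi<1.$$
Let $w(i)\doteq\chi^s$, so that $\sum_i\mu(i)w(i)<\infty$. On tables of size $O(w)$, define the seminorm
$$|y|_w\doteq\sup_{i,i'}\frac{|y_i-y_{i'}|}{w(i)+w(i')}.$$
Modulo constants, it is a complete norm.

In prediction, call the matrix $P$ *admissible*. In control, call a stochastic matrix admissible if it moves from $(s,a)$ to $s'$ by the queue dynamics, and then draws $a'$ from a distribution that depends only on $s'$.

**Lemma A.5.** *For admissible $P_1,\dots,P_n$, we have $|P_1\cdots P_ny|_w\le2\varrho^n|y|_w$.*

*Proof.* Start two copies of the chain from $i$ and $i'$. Start a queue $Z$ with arrival probability $\hat p$ from the larger of their states. Use one uniform random variable per step to decide the direction of all three. Then $Z$ dominates the states of both copies.

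When a step takes $Z$ to $0$, both copies also land in $0$. From that step on we make them agree. Before that step, the expectation of $\chi^{Z}$ shrinks by a factor $\varrho$ per step, so
$$\mathbb E\big[\chi^{Z_n};\ Z_1,\dots,Z_n>0\big]\le\varrho^n\chi^{Z_0}.$$
The values of $y$ at the two copies differ by at most $2|y|_w\chi^{Z_n}$, and $\chi^{Z_0}\le w(i)+w(i')$. $\square$

Let $TX\doteq X+d(X,0)$ be the Bellman operator. For any two tables, $TX-TX'=P'(X-X')$ for some admissible $P'$. In control, this holds because a difference of two maxima is a convex combination of the entrywise differences.

By Lemma A.5, a power of $T$ is a contraction modulo constants. So there are a table $x_*=O(w)$, unique up to a constant, and a number $r^\circ$ with $Tx_*=x_*+r^\circ$. Under every policy, $\mathbb E\chi^{S_t}$ is bounded, by comparison with $Z$. Telescoping the Bellman equation therefore shows that $r^\circ=r(\pi)$ in prediction. In control it shows that $r^\circ=r_*$ and that policies greedy for $x_*$ are optimal. Up to a constant, $x_*$ is $v_\pi$ in prediction, and it defines $q_*$ in control.

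Put $y\doteq X-x_*$. For an admissible $P_\tau$,
$$d(X,R)=r^\circ-R+(P_\tau-I)y.\tag{A.14}$$
Equation (A.3) becomes
$$\dot y=c(P_\tau-I)y+c(r^\circ-R)+\tilde\varepsilon,\qquad\tilde\varepsilon_i\doteq\varepsilon_i+(g_i-c)d_i.$$
We have $|d_i|\le C((1+s)^\gamma+\tau M)$. For $s\le\tau/(2\theta)$, the factor $c-g_i$ is exponentially small in $\tau$. For larger $s$, so is $(1+s)^\gamma/w(i)$. Hence $|\tilde\varepsilon|_w\le C\tau^{-\omega}M$.

The solution operator of $\dot y=c(P_\tau-I)y$ over an interval of length $u$ is an average of products of admissible matrices. The number of factors is Poisson with mean $cu$. By Lemma A.5, this operator multiplies $|\cdot|_w$ by at most $2e^{-c(1-\varrho)u}$. The term $c(r^\circ-R)$ is constant across entries and does not affect the seminorm. Variation of constants gives
$$|y(\tau)|_w\le C\tau^{-\omega}M(\tau).\tag{A.15}$$

This bound holds for all three reward-rate rules. Under the hypotheses of Theorem 1 we showed that $M=O(\tau^\gamma)$. Since $\omega>\gamma$, (A.15) proves part 3 of that theorem.

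For Theorem 3, equations (A.14) and (A.15) give
$$d_i=r^\circ-R+O\big(w(i)\,\tau^{-\omega}M\big).$$
For rule (6), substitute this in (A.4). For rule (7), substitute it in the reference entry of (A.3). We obtain
$$\dot R=\eta'(r^\circ-R)+O(\tau^{-\omega}M),$$
with $\eta'=\eta$ and $\eta'=\eta c$, respectively.

Because $\omega>\gamma$, the error term is $o(1)\,(1+\sup_{u\le\tau}|R(u)|)$. It follows first that $R$ is bounded, and then that $R\to r^\circ$. By (A.15), $|y|_w\to0$. Lemma A.2 transfers both limits to the iterates. Since each state has finitely many actions, its greedy actions eventually maximize $q_*$. $\square$
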